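# HURST MATRIX FUNCTION ESTIMATION WITH SEPARATED REAL EXPONENTS

Claude

*Autonomous unpublished manuscript*

A locally self-similar Gaussian field with values in $\mathbb R^m$ has a matrix-valued Hurst function, whose eigenvalues $h_1<\dots<h_m$ and eigenvectors all vary with location. We study their estimation from one realization observed at the $n^d$ points of a regular grid in $[0,1]^d$. The eigenvalues are assumed to be real, separated and in $(0,1)$, and the coefficient functions to have known Hölder smoothness $p\ge\max(3,d+1)$. Scale, cross-correlation and anisotropy are nondegenerate but unknown. We prove that the pointwise minimax rate for the error of the $j$th eigenvector along the $i$th is $n^{-p(d+2h_i-2h_j)/(2p+d)}$, provided that $d+2h_i-2h_j$ is bounded below by a positive constant. The rate for the eigenvalues is $(n^p\log n)^{-d/(2p+d)}$. A single estimator attains all of these rates. Thus, across a sufficiently large eigenvalue gap, a local cointegration space can be estimated faster than the square root of the sample size. In contrast, if $d=1$ and two eigenvalues differ by more than $1/2$, even the entire path does not determine the Hurst matrix.

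*MSC2020 subject classifications.* Primary 62G05, 62G20; secondary 62M30, 60G22.

*Key words and phrases.* Coregionalization, fractional cointegration, infill asymptotics, minimax rate, operator self-similarity.

## 1. Introduction

Multifractional Brownian motion (mBm) models a scalar signal whose roughness changes with location, and its Hurst function records that roughness. When several variables are measured at each location, the Hurst index becomes a matrix. The basic model is then operator fractional Brownian motion [7], for which $B(c\,\cdot)$ has the law of $c^HB(\cdot)$. The eigenvalues of $H$ are the Hurst indices of latent components, and the eigenvectors describe how those components are mixed.

Shen, Stoev and Hsing [17] showed that operator self-similar fields arise as the tangent fields of vector-valued random fields, and they proposed the exponent as an object of infill inference. For a nonstationary field, this exponent is a function of location. We ask how well it can be estimated.

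Let $\Omega=[0,1]^d$, and let $|\cdot|$ denote the Euclidean or Frobenius norm. Fix $p>0$ and put $q=\lceil p\rceil$. For a function $f$ on $\Omega$, the Hölder norm $\|f\|_p$ is the sum of the sup norms of its derivatives of orders $0,\dots,q-1$ and the $(p-q+1)$-Hölder seminorms of those of order $q-1$. Let $W$ be a $\mathbb C^m$-valued Gaussian white noise on $\mathbb R^d$ with $W(-d\xi)=\overline{W(d\xi)}$ and $\mathbb E\,W(d\xi)W(d\xi)^*=I\,d\xi$.

**Definition 1.1.** A Gaussian field $X:\Omega\to\mathbb R^m$ has *Hurst matrix function* $H:\Omega\to\mathbb R^{m\times m}$ if

$$
X(t)=\int_{|\xi|\ge1}e^{\mathrm it\cdot\xi}\,|\xi|^{-H(t)-d/2}\sum_{k=0}^q|\xi|^{-k}A_k(t,\xi)\,W(d\xi)+S(t).\tag{1.1}
$$

Here the $A_k$ are measurable complex $m\times m$ matrix functions with $A_k(t,-\xi)=\overline{A_k(t,\xi)}$. For $k<q$ they depend on $\xi$ only through $\xi/|\xi|$. The field $S$ is jointly Gaussian with $W$, need not be centered, and has $\|S\|_p<\infty$ as an $L^2$-valued function.

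Two examples indicate the scope. The first is the operator mBm

$$
X(t)=\int(e^{\mathrm it\cdot\xi}-1)|\xi|^{-H(t)-d/2}A(t,\xi/|\xi|)\,W(d\xi).\tag{1.2}
$$

It may be anisotropic and irreversible. For $m=1$ it includes the mBm multiplied by a scale function $\sigma(t)$. The second is the spatially varying coregionalization model of [9] with Matérn factors,

$$
X(t)=P(t)\int e^{\mathrm it\cdot\xi}\big(\varrho(t)^2+|\xi|^2\big)^{-D(t)/2-d/4}\,W(d\xi),\tag{1.3}
$$

where $D$ is diagonal and $\varrho>0$. For smooth coefficients, Taylor's formula in $|\xi|^{-1}$ puts (1.3) in the form (1.1) with $H=PDP^{-1}$.

We assume that the eigenvalues $h_1(t)<\dots<h_m(t)$ of $H(t)$ are real, separated and in $(0,1)$, that $A_0$ is nondegenerate, and that all coefficients have smoothness $p\ge\max(3,d+1)$. We call the eigenvalues *exponents*. Write $\delta_{ij}=h_i-h_j$ and

$$
r_n=(n^p\log n)^{-\frac d{2p+d}},\qquad r_{n,ij}(t)=n^{-\frac{p(d+2\delta_{ij}(t))}{2p+d}}.\tag{1.4}
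$$

Our main result is that, on a grid of $n^d$ points, $r_n$ is the pointwise minimax rate for each exponent, and $r_{n,ij}(t)$ is the minimax rate for the error of the $j$th eigenvector along the $i$th. The second statement requires $d+2\delta_{ij}(t)$ to be bounded below by a positive constant, which is automatic if $d\ge2$ or $i>j$.

These rates can be far apart. For $d=1$, $p=3$ and exponents $0.3$ and $0.7$:

- the rough direction is estimated at rate $n^{-27/35}$, which is faster than $n^{-1/2}$;
- the exponents are estimated at rate $n^{-15/35}(\log n)^{-1/7}$;
- the smooth direction, and the matrix $H(t)$ itself, are estimated at rate $n^{-3/35}$.

If the exponents are instead $0.2$ and $0.8$, no consistent estimator of $H(t)$ exists.

Earlier work on Hurst functions concerns $m=1$; see [3, 6, 10, 13]. The closest paper is that of Shen and Hsing [16]. For constant $\sigma$, they obtained the rate $(n^d\log^2n)^{-p/(2p+d)}$ in dimensions $d\le3$, under restrictions on $p$ and $H$, and a matching lower bound for $d=1$. They left open the case of an unknown function $\sigma(t)$.

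For a constant Hurst matrix and $d=1$, Abry and Didier [1, 2] constructed asymptotically normal estimators of the exponents, as well as consistent estimators of the eigenvectors when these are orthogonal. Rates that improve with a gap between exponents are familiar in cointegration. Chen and Hurvich [5] obtained them for constant fractional cointegration spaces. Phillips, Li and Gao [15] obtained superconsistent kernel rates for varying coefficients when the integration orders are known. We know of no earlier upper or lower bound for the case where exponents and eigenvectors are both unknown functions.

The paper is organized as follows. Section 2 constructs a preliminary estimator, which fits an entire field of eigenvectors to the data. Section 3 gives the lower bounds (Theorem 3.1) and the accuracy of the preliminary estimator (Theorem 3.2). Section 4 corrects that estimator, with a separate data-driven bandwidth for each pair of exponents, and shows that the result is rate optimal (Theorem 4.1 and Corollary 4.2). Section 5 discusses the assumptions. All proofs are in Section 6.

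## 2. Formulation of the preliminary estimator

We observe $X$ on $\Omega_n=\{1/n,2/n,\dots,1\}^d$. Fix constants $\gamma>0$ and $L<\infty$, and impose the following conditions.

**[A1]** $\|H\|_p\le L$, and $H(t)$ has real eigenvalues with $h_{j+1}(t)-h_j(t)\ge\gamma$ for $0\le j\le m$, where $h_0=0$ and $h_{m+1}=1$.

**[A2]** $\|S\|_p\le L$, $\|A_k(\cdot,\xi)\|_p\le L$ for all $k$ and $\xi$, and $A_0A_0^*\ge L^{-1}I$.

**[A3]** $p\ge\max(3,d+1)$.

Let $\mathcal F$ be the class of fields (1.1) satisfying [A1] and [A2]. No regularity in the direction $\xi/|\xi|$ is required.

A method for constant $H$ cannot simply be applied in a moving window. Over a window of width $b$, the eigenvectors may turn through an angle of order $b$. A fixed linear combination that cancels the roughest component at the center then retains increments of order $bn^{-h_1}$ from that component. These overwhelm the increments of the smoothest component once $b\gg n^{-(h_m-h_1)}$. We therefore unmix the data with a moving frame before taking differences.

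Write $H=PDP^{-1}$ with $D=\operatorname{diag}(h_1,\dots,h_m)$, and define

$$
f_0(t,\omega)=|\omega|^{-D(t)}P(t)^{-1}A_0(t,\omega),\qquad
\Gamma(t)=\int|e^{\mathrm i\omega_1}-1|^{2q}f_0f_0^*\,|\omega|^{-d}\,d\omega.
$$

The matrix $\Gamma(t)$ is real and positive definite. Scale the columns of $P$ so that $\Gamma$ has unit diagonal. A continuous $P$ is then determined up to the signs of its columns.

For a constant $L'$, let $\mathcal Z$ be the compact set of pairs $(D,\Gamma)$ in which $D$ is diagonal with the gaps in [A1] and $\Gamma\ge I/L'$ is a correlation matrix. Let $\Theta$ be the set of triples of functions $\theta'=(P',D',\Gamma')$ such that $(D',\Gamma')$ takes values in $\mathcal Z$ and $P',P'^{-1},D',\Gamma'$ have Hölder norms at most $L'$. Section 6.2 shows that $L'=L'(d,m,p,L,\gamma)$ can be chosen so that the true triple $\theta=(P,D,\Gamma)$ always belongs to $\Theta$.

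Put $K=4q^2+m^2+1$, and let $\mathbb S$ be the space of $K$-tuples of symmetric $m\times m$ matrices. Let $E_{ij}$ denote the matrix units. For a real $m\times m$ matrix $M$, define

$$
F(M,D,\Gamma)=\big(Ma^D\Gamma a^DM^\top\big)_{a=1}^K\in\mathbb S.
$$

Let $\mathcal N(D)\subset\mathbb S$ be spanned by the tuples

$$
\big(a^{h_i+h_j+r}(\log a)^l(E_{ij}+E_{ji})\big)_{a=1}^K,\qquad i\le j,\quad 1\le r\le2q,\quad 0\le l<2q,\tag{2.1}
$$

with $r,l$ integers. The map $F$ describes the leading covariances of increments at lags $a/n$ when the unmixing is off by a factor $M$. The space $\mathcal N(D)$ contains the corrections due to nonstationarity and to $A_1,\dots,A_{q-1}$.

**Lemma 2.1.** *Let $(D,\Gamma),(D',\Gamma')\in\mathcal Z$.*

(i) *If $F(M,D,\Gamma)=F(I,D',\Gamma')$, then $M$ is diagonal with entries $\pm1$, $D'=D$ and $\Gamma'=M\Gamma M$.*

(ii) *Let $dF$ be the derivative of $F$ at $(I,D,\Gamma)$, acting on triples $(\dot M,\dot D,\dot\Gamma)$ with $\dot D$ diagonal and $\dot\Gamma$ symmetric with zero diagonal. There is a linear map $\Lambda(D,\Gamma)$ on $\mathbb S$, smooth in $(D,\Gamma)$, that is a left inverse of $dF$ and vanishes on $\mathcal N(D)$.*

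Let $\mathbf e=(1,0,\dots,0)^\top\in\mathbb R^d$ and $\Delta_af(t)=f(t+a\mathbf e/n)-f(t)$. Let $\Omega_n^\circ$ be the set of $t\in\Omega_n$ with $t+qK\mathbf e/n\in\Omega_n$. For $\theta'\in\Theta$, define on $\Omega_n^\circ$

$$
Z_a=\Delta_a^q\big(n^{D'}P'^{-1}X\big),\qquad
V=(Z_aZ_a^\top)_{a=1}^K-F(I,D',\Gamma'),\qquad
U=\Lambda(D',\Gamma')V.\tag{2.2}
$$

A *box* is a nonempty subset $B$ of $\Omega_n^\circ$ that is a product of grid intervals, and $|B|$ is its cardinality. Set

$$
T_n(\theta')=\max_{B:\,|B|\le n}|B|^{-1/2}\Big|\sum_{s\in B}V(s)\Big|+\max_B|B|^{-1/2}\Big|\sum_{s\in B}U(s)\Big|.
$$

The set $\Theta$ is compact in the uniform topology, and $T_n$ is jointly continuous in $\theta'$ and the data. Hence $T_n$ has a measurable minimizer, which is our preliminary estimator. From now on $\theta'$ denotes this minimizer, and $Z_a,V,U$ are computed from it.

Comparing quadratic variations at several lags goes back to Istas and Lang [11]. A criterion that controls residual sums at all scales is due to Nemirovski [14]. Removing $\mathcal N(D)$ is a form of Richardson extrapolation.

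## 3. Asymptotic properties

We first give the lower bounds. Let $\Pi_j(t)$ be the spectral projection of $H(t)$ associated with $h_j(t)$. If $u$ estimates the $j$th eigenvector and $i\ne j$, its error along the $i$th is

$$
\ell_{ij}(u;t)=\frac{|\Pi_i(t)u|}{|\Pi_j(t)u|},
$$

taken to be infinite if the denominator vanishes. This loss does not depend on the length or sign of $u$.

**Theorem 3.1.** *Assume [A3], and let $L$ exceed a constant depending on $(d,m,p,\gamma)$. Fix $t_0\in(0,1)^d$ and numbers $h_1,\dots,h_m$ satisfying the gap inequalities of [A1] strictly. Let $\mathcal F_0$ consist of the fields in $\mathcal F$ with these exponents at $t_0$. There is a $c>0$ for which the following hold, the infima being over all estimators based on $\Omega_n$.*

(i) *For each $j$,*

$$
\liminf_{n\to\infty}\ \inf_{\tilde h}\ \sup_{\mathcal F}\ \mathbb P\big(|\tilde h-h_j(t_0)|\ge c\,r_n\big)\ge\tfrac13.
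$$

(ii) *If $i\ne j$ and $d+2\delta_{ij}>0$, then*

$$
\liminf_{n\to\infty}\ \inf_{\tilde u}\ \sup_{\mathcal F_0}\ \mathbb P\big(\ell_{ij}(\tilde u;t_0)\ge c\,r_{n,ij}(t_0)\big)\ge\tfrac13.
$$

(iii) *If $d=1$ and $h_j-h_i>1/2$, then $\mathcal F_0$ contains two fields whose path laws are equivalent, but whose $j$th eigenspaces at $t_0$ differ.*

*All three statements remain true when the classes are restricted to the form (1.2), or to the form (1.3).*

Next consider the preliminary estimator. Its error is naturally expressed through

$$
G=P'^{-1}P,\qquad M=n^{D'}Gn^{-D},\qquad \zeta=(M-I,\ D-D',\ \Gamma-\Gamma').\tag{3.1}
$$

Below, $O^*(x)$ denotes a quantity bounded by $C(\log n)^Cx$, where $C$ depends only on $(d,m,p,L,\gamma)$.

**Theorem 3.2.** *Assume [A1]–[A3]. With probability tending to one uniformly over $\mathcal F$, the signs of the columns of $P$ can be chosen so that*

$$
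\|\zeta\|_\infty=O^*(\kappa_n),\qquad \kappa_n=n^{-\frac{d(p-1)}{2p+d}}.
$$

**Remarks.**

(i) The two fields used to prove Theorem 3.1(ii) differ in only one entry of the mixing matrix. The bound therefore holds even if everything else about the model is known.

(ii) Theorem 3.2 does not say that $P'$ is consistent, which Theorem 3.1(iii) rules out in general. It says that $|G_{ij}|$ is much smaller than $n^{-\delta_{ij}}$ for $i\ne j$. This is restrictive for $i>j$ and weak for $i<j$, and it is enough to linearize the problem.

## 4. Backfitting estimation of exponents and eigenvectors

The proof of Theorem 3.2 shows that $U$ behaves like $\zeta$ plus centered noise. We smooth its entries and use them to correct $\theta'$.

For $t\in\Omega$ and a bandwidth $b$, choose a cube of $\lceil nb\rceil^d$ points of $\Omega_n^\circ$ whose center is nearest to $t$. Let $\mathcal K_bf(t)$ be the value at $t$ of the least squares polynomial of degree $q-1$ fitted to $f$ on this cube. Write $U^M_{ij}$ and $U^D_j$ for the entries of the first two components of $U$.

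Estimate the exponents by

$$
\widehat h_j(t)=h_j'(t)+\mathcal K_{b_1}\Big(U_j^D+\frac{U^M_{jj}}{\log n}\Big)(t)-\frac{\mathcal K_{b_2}U^M_{jj}(t)}{\log n},\tag{4.1}
$$

where $b_1=(n^{-d}\log^2n)^{1/(2p+d)}$ and $b_2=(n^d\log^2n)^{-1/(2p+d)}$. The first smoother estimates a log scale, and the second estimates the exponent given that scale. This is a linearized version of the scheme sketched in Section 7.2 of [16].

For the eigenvectors, put $\delta'_{ij}=h_i'-h_j'$ and $\widehat G_{jj}=1$. For $i\ne j$, let $b_{ij}$ be the largest integer power of 2 not exceeding $n^{-(d+2\delta'_{ij}(t))/(2p+d)}$, and set

$$
\widehat G_{ij}(t)=
\begin{cases}
\mathcal K_{b_{ij}}\big(n^{-\delta'_{ij}}U^M_{ij}\big)(t)&\text{if }d+2\delta'_{ij}(t)\ge\gamma/2,\\
0&\text{otherwise.}
\end{cases}\tag{4.2}
$$

Let $\widehat u_j(t)$ be the $j$th column of $\widehat P(t)=P'(t)\widehat G(t)$.

We say that an error is $O_p(r)$ *uniformly* if $\limsup_n\sup\mathbb P(|\text{error}|>xr)\to0$ as $x\to\infty$. The supremum is over all fields in $\mathcal F$ and all $t\in\Omega$ satisfying the stated condition.

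**Theorem 4.1.** *Assume [A1]–[A3].*

(i) *For every $j$, $\ \widehat h_j(t)-h_j(t)=O_p(r_n)$ uniformly.*

(ii) *For every $i\ne j$, $\ \ell_{ij}(\widehat u_j(t);t)=O_p(r_{n,ij}(t))$ uniformly subject to $d+2\delta_{ij}(t)\ge\gamma$. This condition always holds if $d\ge2$ or $i>j$.*

Let $\mathcal R_k(t)$ be the span of the first $k$ eigenvectors of $H(t)$. Its orthogonal complement is the local cointegration space, that is, the set of linear combinations that cancel the $k$ roughest components at $t$. Let $\widehat{\mathcal R}_k$ be the span of $\widehat u_1,\dots,\widehat u_k$. The distance between two subspaces is the norm of the difference of their orthogonal projections. Finally, put $\widehat H=\widehat P\operatorname{diag}(\widehat h_1,\dots,\widehat h_m)\widehat P^{-1}$, with $\widehat H=0$ if $\widehat P$ is singular.

**Corollary 4.2.** *Assume [A1]–[A3] and $m\ge2$. For $1\le k<m$, uniformly,*

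$$
\operatorname{dist}\big(\widehat{\mathcal R}_k(t),\mathcal R_k(t)\big)=O_p\Big(n^{-\frac{p\{d+2(h_{k+1}(t)-h_k(t))\}}{2p+d}}\Big).
$$

*Uniformly subject to $d-2(h_m(t)-h_1(t))\ge\gamma$,*

$$
|\widehat H(t)-H(t)|=O_p\Big(n^{-\frac{p\{d-2(h_m(t)-h_1(t))\}}{2p+d}}\Big).
$$

*In the setting of Theorem 3.1, both rates are minimax over $\mathcal F_0$.*

**Remarks.**

(i) The rate for $\mathcal R_k$ is faster than the parametric rate $n^{-d/2}$ exactly when $h_{k+1}-h_k>d^2/(4p)$.

(ii) By Remark (i) of Section 3, each eigenvector coordinate in Theorem 4.1(ii) is estimated at the rate that would be optimal if the rest of the model were known. The rate for the exponents does not depend on $m$, so unknown and varying mixing costs nothing in rate there either.

(iii) For $m=1$ and $p\ge\max(3,d+1)$, the results answer the nonconstant variance question of [16, Section 7.2] in the pointwise minimax sense. If $H$ and $\sigma$ both have smoothness $p$, the optimal rate is $r_n$. It lies strictly between the rate $(n^d\log^2n)^{-p/(2p+d)}$ obtained there for known $\sigma$ and the rate $n^{-dp/(2p+d)}$ of the scale-free estimator. The parametric counterpart of this logarithmic confounding is studied in [4].

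## 5. Discussion

*5.1. The spectrum.* Some restriction on the spectrum is needed, since the law of an operator fractional Brownian motion need not determine its exponent [8]. Real and simple eigenvalues are also the main setting for asymptotic normality in [2]. Our results do not cover crossing or complex eigenvalues, nor the borderline eigenvector coordinate with $d=1$ and $h_j-h_i=1/2$.

*5.2. Smoothness.* The main role of [A3] is to prevent errors in one entry of $M$ from biasing another. The condition $p\ge3$ controls the squares of these errors, and $p\ge d+1$ controls their gradients; see (6.4). We do not know the smallest $p$ for which the rates (1.4) remain valid.

*5.3. Implementation.* The estimator adapts to the local exponents, but it uses $p$, $L$ and $\gamma$. The minimization of $T_n$ is not convex, and $K$ has not been optimized. We make no claim about computational cost or finite-sample performance.

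## 6. Proofs

Throughout, $n$ is sufficiently large. Constants $C$ depend only on $(d,m,p,L,\gamma)$, except in Section 6.1, where they may also depend on $t_0,h_1,\dots,h_m$.

### 6.1. Proof of Theorem 3.1

To treat (1.2) and (1.3) together, let $(\chi,\langle\xi\rangle)$ be either $(1,|\xi|)$ or $(0,(1+|\xi|^2)^{1/2})$. Let $X^0$ have the independent coordinates

$$
X_l^0(t)=\int(e^{\mathrm it\cdot\xi}-\chi)\langle\xi\rangle^{-h_l-d/2}\,W_l(d\xi).
$$

An alternative $X^1$ is obtained by adding to the $i$th coordinate the field

$$
R(t)=\int(e^{\mathrm it\cdot x}-\chi)\,g_x\Big(\frac{t-t_0}b\Big)\langle x\rangle^{-h_j-d/2}\,W_j(dx).
$$

Here $i=j$ is allowed, $1/n\le b<\operatorname{dist}(t_0,\partial\Omega)$, and $g_x=g_{-x}$ is real, smooth and supported in the unit ball. Let $\Sigma$ be the covariance matrix of $X_i^0$ on $\Omega_n$. It is nonsingular, because the functions $e^{\mathrm it\cdot\xi}-\chi$, $t\in\Omega_n$, are linearly independent. Regard $R$ as a vector indexed by $\Omega_n$, and put $v^2=\mathbb E\,R^\top\Sigma^{-1}R$.

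**Lemma 6.1.** (i) *If $v\le1/5$, the laws of $X^0$ and $X^1$ on $\Omega_n$ are within $1/3$ in total variation.*

(ii) *If the derivatives of $g_x$ of orders $0,\dots,2d+3$ are bounded by $\beta(x)$, then*

$$
v^2\le Cb^d\int\beta(x)^2(1\wedge\langle x\rangle)^2\big(b^{-1}+|x|\wedge n\big)^{2h_i+d}\langle x\rangle^{-2h_j-d}\,dx.
$$

*Proof.* (i) Whiten both data vectors by the covariance of $X^0$. They become $z$ and $z+y$, where $z$ is standard normal and $\mathbb E|y|^2=v^2$. Bessel's inequality gives $|\mathbb Ezy^\top|\le v$, so

$$
|\operatorname{Cov}(z+y)-I|\le2v+v^2<1/2.
$$

If $\lambda_k$ are the eigenvalues of this difference, the Kullback–Leibler divergence is $\frac12\sum\{\lambda_k-\log(1+\lambda_k)\}\le\frac12\sum\lambda_k^2\le1/8$. Pinsker's inequality proves (i).

(ii) Let $f(t)=e^{\mathrm it\cdot x}g((t-t_0)/b)$, where $g$ is supported in the unit ball and its derivatives up to order $2d+3$ are bounded by one. Put $\hat f(\xi)=n^{-d}\sum_{t\in\mathbb Z^d/n}f(t)e^{-\mathrm it\cdot\xi}$. Since $f(0)=0$,

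$$
f(t)=(2\pi)^{-d}\int_{[-\pi n,\pi n]^d}(e^{\mathrm it\cdot\xi}-\chi)\hat f(\xi)\,d\xi,\qquad t\in\Omega_n.
$$

The Cauchy–Schwarz inequality therefore yields

$$
f^*\Sigma^{-1}f=\sup_{c\ne0}\frac{|c^*f|^2}{c^*\Sigma c}\le C\int_{[-\pi n,\pi n]^d}(1+|\xi|)^{2h_i+d}|\hat f(\xi)|^2\,d\xi.
$$

Let $|\cdot|_n$ denote the distance to $2\pi n\mathbb Z^d$. Poisson summation and $nb\ge1$ give $|\hat f(\xi)|\le Cb^d(1+b|\xi-x|_n)^{-d-2}$. On the domain of integration, $|\xi|\le|\xi-x|_n+C(|x|\wedge n)$. Consequently,

$$
f^*\Sigma^{-1}f\le Cb^d(b^{-1}+|x|\wedge n)^{2h_i+d}.
$$

Apply this bound at the frequencies $x$ and $0$ to the two terms of $(e^{\mathrm it\cdot x}-\chi)g_x$. When $\chi=1$ and $|x|\le1$, absorb $e^{\mathrm it\cdot x}-1$ into $g$ instead, which gains a factor $|x|^2$. Integrating in $x$ proves (ii). $\square$

Fix a smooth $\phi:\mathbb R^d\to[0,1]$ supported in the unit ball with $\phi(0)=1$. Put $\phi_b(t)=\phi((t-t_0)/b)$, so that $\|\phi_b\|_p\le Cb^{-p}$. Let $c_0>0$ be small.

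For parts (ii) and (iii) of the theorem, take $g_x=\alpha\phi$ with $\alpha=c_0b^p$. Then $X^1=(I+\alpha\phi_bE_{ij})X^0$, and both fields belong to $\mathcal F_0$ when $L$ is large enough. If $d+2\delta_{ij}\ne0$, Lemma 6.1 gives

$$
v^2\le C\alpha^2\big\{b^{-2h_i}+b^dn^{\max(d+2\delta_{ij},0)}\big\}.
$$

In part (ii), choose $b=n^{-(d+2\delta_{ij})/(2p+d)}$. Then $\alpha=c_0r_{n,ij}$ and $v\le Cc_0\le1/5$. For any vector $u$ with $u_j\ne0$, the losses under the two fields are

$$
|u_i/u_j|\qquad\text{and}\qquad|u_i/u_j-\alpha|/(1+\alpha^2)^{1/2}.
$$

They cannot both be less than $\alpha/3$, and both are infinite if $u_j=0$. As the total variation distance is at most $1/3$, under one of the two laws the loss is at least $\alpha/3$ with probability at least $1/3$. This is the usual two-point argument [18, Chapter 2].

In part (iii), keep $b$ fixed. Then $X^1$ does not depend on $n$, and $v\le1/5$ for all large $n$. The grids $\Omega_{2^k}$ increase to a dense set and the paths are continuous, so the path laws are also within $1/3$ in total variation. Two Gaussian measures are either equivalent or singular, so these are equivalent.

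For part (i), take $i=j$, $b=b_1$, $\alpha=c_0b_1^p/\log n=c_0r_n$ and

$$
g_x=(\langle x\rangle/n)^{-\alpha\phi}-1.
$$

The $j$th coordinate of $X^1$ then has exponent $h_j+\alpha\phi_b$ and scale factor $n^{\alpha\phi_b}$. Since $\|\alpha(\log n)\phi_b\|_p\le Cc_0$, this field belongs to $\mathcal F$. We may take $\beta(x)=C\alpha\max(\langle x\rangle/n,n/\langle x\rangle)^{\gamma/2}$, which gives

$$
v^2\le C\alpha^2\{n^\gamma b^{-2h_j}+(nb)^d\}\le Cc_0^2.
$$

The last step uses $\alpha^2(nb)^d=c_0^2$ and $d(2p-2)/(2p+d)>1/2\ge\gamma$. The two exponents at $t_0$ differ by $\alpha$, and the two-point argument applies again. $\square$

### 6.2. The frame and the proof of Lemma 2.1

We first check that $\theta\in\Theta$. Simple eigenvalues are smooth functions of the matrix, and the matrices allowed by [A1] lie in a compact set of matrices with simple spectrum. Hence $h_j$ and $\Pi_j=\prod_{l\ne j}(H-h_lI)/(h_j-h_l)$ have bounded Hölder norms.

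As $\Omega$ is simply connected, there is a continuous unit eigenvector $u_j$. On a ball of fixed radius about $t$, it equals $\Pi_j(s)u_j(t)/|\Pi_j(s)u_j(t)|$, so $\|u_j\|_p\le C$. The inverse of $(u_1,\dots,u_m)$ has rows $u_j^\top\Pi_j$ and obeys the same bound. For this frame, [A2] gives $\Gamma\ge I/C$ and $\|\Gamma\|_p\le C$. Multiplying $u_j$ by $\Gamma_{jj}^{1/2}$ produces the required normalization and preserves these bounds.

The proof of Lemma 2.1 uses a standard consequence of Rolle's theorem. A nontrivial real combination of the functions $a^\lambda(\log a)^l$, $0\le l<k_\lambda$, has fewer than $\sum_\lambda k_\lambda$ positive zeros.

(i) Each entry of the assumed identity involves at most $m^2+1\le K$ powers of $a$, so the identity holds for all $a>0$. Its $(i,i)$ entry and the positive definiteness of $\Gamma$ show that $\sum_jM_{ij}^2a^{2h_j}$ lies between two positive multiples of $a^{2h_i'}$. Letting $a\to0$ and $a\to\infty$, we find that exactly one $M_{ij}$ is nonzero, and that $h_j=h_i'$ for this $j$. Both lists of exponents are strictly increasing, so $D=D'$ and $M$ is diagonal. Taking $a=1$ gives $\Gamma'=M\Gamma M$, and hence $M_{ii}^2=1$.

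(ii) Suppose that $dF(\dot M,\dot D,\dot\Gamma)$ plus a linear combination of the tuples (2.1) is zero. The $(i,j)$ entry involves at most $2m+4q^2\le K$ functions of the above type, so it vanishes for all $a>0$. The powers coming from $dF$ are $h_l+h_j$ and $h_i+h_l$, all less than $h_i+h_j+1$. Thus the coefficients of the tuples (2.1) vanish. Multiplying what remains by $a^{-D}$ on both sides gives

$$
B_a\Gamma+\Gamma B_a^\top+(\log a)(\dot D\Gamma+\Gamma\dot D)+\dot\Gamma=0,\qquad
B_a=a^{-D}\dot Ma^D=\sum_\lambda a^\lambda B^{(\lambda)},
$$

where $B^{(\lambda)}$ retains the entries $\dot M_{ij}$ with $h_j-h_i=\lambda$.

The diagonal of the coefficient of $\log a$ gives $\dot D=0$. Since $B^{(0)}$ is diagonal and $\dot\Gamma$ has zero diagonal, the constant term gives $B^{(0)}=0$ and then $\dot\Gamma=0$. For $\lambda\ne0$, the matrix $\Gamma^{-1/2}B^{(\lambda)}\Gamma^{1/2}$ is skew-symmetric. It is also nilpotent, because $B^{(\lambda)}$ is strictly triangular, so it is zero.

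The linear map taking $(\dot M,\dot D,\dot\Gamma)$ and the coefficients of (2.1) to the corresponding element of $\mathbb S$ is therefore injective. Its Moore–Penrose inverse is smooth in $(D,\Gamma)$. Take $\Lambda$ to be the $(\dot M,\dot D,\dot\Gamma)$ component of that inverse. $\square$

### 6.3. Increments in the true frame

Define

$$
Y=n^DP^{-1}X,\qquad\eta_a=\Delta_a^qY,\qquad\varepsilon=\big(\eta_a\eta_a^\top-\mathbb E\eta_a\eta_a^\top\big)_{a=1}^K.
$$

**Lemma 6.2.** *Under [A1]–[A3], the following hold at all grid points where the quantities are defined.*

(i) $\mathbb E|X(t)|^2+\mathbb E|\Delta_1Y(t)|^2\le C$.

(ii) *There is an $N(t)\in\mathcal N(D(t))$ with $|N(t)|\le C$ such that*

$$
(\mathbb E\eta_a\eta_a^\top)_{a=1}^K=F(I,D,\Gamma)+n^{-1}N+O(n^{1-p}).
$$

(iii) *For nonrandom linear functionals $\lambda_t$ on $\mathbb S$,*

$$
\mathbb E\Big(\sum_{t\in\Omega_n^\circ}\lambda_t\varepsilon(t)\Big)^2\le C\sum_t|\lambda_t|^2.
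$$

*Proof.* Put $\omega=\xi/n$ and $f_k(t,\omega)=|\omega|^{-D(t)}P(t)^{-1}A_k(t,n\omega)$. For $k<q$, this function is defined for all $\omega\ne0$ and does not depend on $n$. We have

$$
Y(t)=\sum_{k=0}^q\int_{|\xi|\ge1}e^{\mathrm it\cdot\xi}|\xi|^{-k-d/2}f_k(t,\omega)\,W(d\xi)+n^{D(t)}P(t)^{-1}S(t).
$$

The last term has Hölder norm at most $Cn$ in $L^2$. Its first differences are thus $O(1)$ and its $q$th differences are $O(n^{1-p})$.

Let $w(\omega)=|\omega|^{-1+\gamma/2}$ for $|\omega|\le1$ and $w(\omega)=|\omega|^{-\gamma/2}$ otherwise. Then

$$
\|f_k(\cdot,\omega)\|_p\le Cw(\omega),\qquad
\int_{|\xi|\ge1}\frac{w(\xi/n)^2}{|\xi|^d}\,d\xi\le Cn^2,\qquad
\int\frac{(1\wedge|\omega|)^2w(\omega)^2}{|\omega|^d}\,d\omega\le C.\tag{6.1}
$$

The first difference of $e^{\mathrm it\cdot\xi}f_k(t,\omega)$ is at most $C(1\wedge|\omega|+n^{-1})w(\omega)$. This proves the bound on $\Delta_1Y$ in (i). The bound on $X$ is immediate from (1.1).

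Let $c_u=(-1)^{q-u}\binom qu$ and $\psi_l(x)=\sum_{u=0}^qc_uu^le^{\mathrm iux}/l!$. This is a multiple of the $l$th derivative of $(e^{\mathrm ix}-1)^q$, so $|\psi_l(x)|\le C(1\wedge|x|)^{q-l}$. Writing $\partial_1=\partial/\partial t_1$, Taylor's formula gives

$$
\Delta_a^q\{e^{\mathrm it\cdot\xi}f_k(t,\omega)\}
=e^{\mathrm it\cdot\xi}\sum_{l<q}(a/n)^l\psi_l(a\omega_1)\partial_1^lf_k(t,\omega)+O(n^{-p}w(\omega)).
$$

If $k+l\ge q$ and $|\xi|\ge1$, then $n^{-l}|\xi|^{-k}(1\wedge|\omega|)^{q-l}\le n^{-q}$. By (6.1), these terms and the Taylor remainder contribute $O(n^{1-p})$ in $L^2$. If $k+l<q$, extending the integral to $|\xi|<1$ adds a variable with second moment at most

$$
Cn^{2-2q}\int_{|\xi|<1}|\xi|^{2(q-k-l)-2+\gamma-d}\,d\xi\le Cn^{2-2q}.
$$

With the rescaled white noise $W_n(d\omega)=n^{-d/2}W(n\,d\omega)$, we obtain

$$
\eta_a(t)=\sum_{k+l<q}(a/n)^{k+l}\,\Xi^a_{kl}(t)+O_{L^2}(n^{1-p}),\tag{6.2}
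$$

where

$$
\Xi^a_{kl}(t)=\int e^{\mathrm int\cdot\omega}g^a_{kl}(t,\omega)\,W_n(d\omega),\qquad
g^a_{kl}=\psi_l(a\omega_1)|a\omega|^{-k}\,\partial_1^lf_k\,|\omega|^{-d/2}.
$$

In the covariance of $\Xi^a_{kl}(t)$ and $\Xi^a_{k'l'}(t)$, substitute $x=a\omega$ and use $f_k(t,x/a)=a^{D(t)}f_k(t,x)$. The $(i,j)$ entry is $a^{h_i+h_j}$ times a polynomial in $\log a$ of degree at most $l+l'$. Its coefficients do not depend on $a$ and are bounded by (6.1). When all four indices are zero, the covariance is $a^D\Gamma a^D$. Every other pair of terms in (6.2) carries a factor $(a/n)^r$ with $1\le r\le2q-2$. This proves (ii).

For (iii), we first show that, for nonrandom vectors $y_t$,

$$
\mathbb E\Big|\sum_ty_t^\top\eta_a(t)\Big|^2\le C\sum_t|y_t|^2.\tag{6.3}
$$

There are at most $n^d$ grid points. The Cauchy–Schwarz inequality therefore handles the remainder in (6.2) and all terms with $k+l\ge d/2$.

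Suppose that $k+l<d/2$, and put $s=\lfloor d/2\rfloor+1$. Then $l+s\le d\le q-1$. The $t$-derivatives of $g=g^a_{kl}$ up to order $s$ are thus bounded by a multiple of

$$
\bar g(\omega)=(1\wedge|\omega|)^{q-k-l}w(\omega)|\omega|^{-d/2}.
$$

Since $q\ge d+1$, this function is bounded near zero. Also $\bar g^2=|\omega|^{-d-\gamma}$ for $|\omega|>1$. Hence the $2\pi$-periodization of $\bar g^2$ is bounded.

Apply a bounded Sobolev extension operator from $\Omega$ to the torus $\mathbb R^d/2\pi\mathbb Z^d$. This gives

$$
g(t,\omega)=\sum_{\nu\in\mathbb Z^d}g_\nu(\omega)e^{\mathrm i\nu\cdot t},\qquad\sum_\nu(1+|\nu|)^{2s}|g_\nu(\omega)|^2\le C\bar g(\omega)^2.
$$

The function $\hat y(\omega)=\sum_ty_te^{\mathrm int\cdot\omega}$ is $2\pi$-periodic. By the Cauchy–Schwarz inequality, Parseval's identity and $2s>d$,

$$
\mathbb E\Big|\sum_ty_t^\top\Xi^a_{kl}(t)\Big|^2
\le C\sum_\nu(1+|\nu|)^{-2s}\int\bar g(\omega)^2|\hat y(\omega+\nu/n)|^2\,d\omega\le C\sum_t|y_t|^2.
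$$

This establishes (6.3).

Now stack all the $\eta_a(t)$ in a Gaussian vector $\eta$ with mean $\mu$ and covariance $\Sigma$. By (6.3), $|\mu|$ and the operator norm of $\Sigma$ are bounded. For any symmetric matrix $A$,

$$
\operatorname{Var}(\eta^\top A\eta)=2\operatorname{tr}(A\Sigma A\Sigma)+4\mu^\top A\Sigma A\mu\le C|A|^2.
$$

Taking $A$ block diagonal proves (iii). $\square$

### 6.4. Proof of Theorem 3.2

Set

$$
b_0=n^{-\frac{d+2}{2p+d}},\qquad\rho_n=n^{-\frac{d(p+1)}{2p+d}}.
$$

Then $\kappa_n=nb_0^p=(nb_0)^{-d/2}$, and [A3] gives

$$
\kappa_n^2\le\rho_n,\qquad\kappa_n/(nb_0)\le\rho_n,\qquad n^{1-p}\le\rho_n.\tag{6.4}
$$

Abbreviate $\Lambda=\Lambda(D,\Gamma)$ and $\Lambda'=\Lambda(D',\Gamma')$, both viewed as functions on $\Omega$.

*Step 1: An event of high probability.* Let $\mathcal G_n$ be the event on which, for all grid points, all boxes and all $2^m$ choices of signs in $P$,

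$$
|X(t)|\vee|\Delta_1Y(t)|\le\log n,\qquad
\Big|\sum_B\varepsilon\Big|\vee\Big|\sum_B\Lambda\varepsilon\Big|\le|B|^{1/2}\log^2n.
$$

A polynomial $\Phi$ of degree at most two in Gaussian variables satisfies $\mathbb P(|\Phi|>x\|\Phi\|_{L^2})\le e^{-cx}$ for $x\ge2$, with $c>0$ universal [12, Theorem 6.7]. There are at most $n^{2d}$ boxes, so Lemma 6.2 shows that $\mathbb P(\mathcal G_n)\to1$ uniformly. The rest of this proof is deterministic on $\mathcal G_n$.

At the true triple, Lemma 6.2(ii) and $\Lambda N=0$ show that the statistics (2.2) equal $\varepsilon+O(n^{-1})$ and $\Lambda\varepsilon+O(n^{1-p})$, respectively. Hence

$$
T_n(\theta')\le T_n(\theta)\le C\log^2n.\tag{6.5}
$$

*Step 2: Moving $M$ outside the differences.* By (3.1), $Z_a=\Delta_a^q(MY)$. Since $\|G\|_p\le C$ and $h_i'-h_j\le1-2\gamma$, we have $\|M\|_p\le Cn^{1-\gamma}$. With $t_u=t+ua\mathbf e/n$,

$$
Z_a(t)-M(t)\eta_a(t)=\sum_{u=0}^qc_u\{M(t_u)-M(t)\}\{Y(t_u)-Y(t)\}+(\Delta_a^qM)(t)Y(t).
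$$

The points $t_u$ lie within $C/n$ of $t$, so $\Delta_a^qM_{ij}(t)=O^*(n^{h_i'(t)-h_j(t)-p})$. Also $|Y_j(t)|\le Cn^{h_j(t)}\log n$ and $h_i'\le1-\gamma$. Therefore

$$
|Z_a-M\eta_a|\le C\big(n^{-1}\|\nabla M\|_\infty\log n+n^{1-p}\big),\qquad|\eta_a|\le C\log n.\tag{6.6}
$$

*Step 3: Consistency of $M$.* Given $t\in\Omega$, take a cube $B\subset\Omega_n^\circ$ nearest to $t$ with $\lceil n^{\gamma/(2d)}\rceil$ points per side. On $B$ we have $|M(s)-M(t)|\le Cn^{-\gamma/2}$, so (6.6) gives

$$
Z_a(s)=M(t)\eta_a(s)+O^*(n^{-\gamma/2}).
$$

The average of $\eta_a\eta_a^\top$ over $B$ is $a^{D(t)}\Gamma(t)a^{D(t)}+o(1)$. The average of $V$ is $o(1)$ by (6.5). Thus, uniformly in $t$,

$$
M\{a^D\Gamma a^D+o(1)\}M^\top=a^{D'}\Gamma'a^{D'}+o(1+|M|).
$$

Taking the trace at $a=1$ shows that $|M|\le C$. It follows that $F(M,D,\Gamma)-F(I,D',\Gamma')=o(1)$.

By compactness and Lemma 2.1(i), $M(t)$ is within $o(1)$ of a diagonal sign matrix $J$, while $D-D'$ and $J\Gamma J-\Gamma'$ are $o(1)$. Since $M$ is continuous, $J$ does not depend on $t$. Replace $P$ by $PJ$, which changes $M$ to $MJ$ and $\Gamma$ to $J\Gamma J$. Then $\tau:=\|\zeta\|_\infty=o(1)$.

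*Step 4: Smoothing with weights that depend on the data.* Define $[g]=\max_{0\le k\le d}b_0^k\|\nabla^kg\|_\infty$, so that $[g_1g_2]\le C[g_1][g_2]$. Taylor's formula on cubes of side $b_0$, together with the equivalence of norms on polynomials of degree $q-1\ge d$, gives

$$
[g]\le C(\|g\|_\infty+b_0^p\|g\|_p).\tag{6.7}
$$

In particular, $[\zeta]\le C(\tau+\kappa_n)$.

Let $b_0\le b\le1/2$. The rescaled design matrix of $\mathcal K_b$ converges to the Gram matrix of the monomials on a cube. Hence $\mathcal K_bf(t)=\sum_s\pi(s)f(s)$, where $\pi$ is a polynomial satisfying $|\nabla^k\pi|\le Cb^{-k}(nb)^{-d}$ on the window. Since polynomials of degree $q-1$ are reproduced,

$$
|\mathcal K_bf(t)-f(t)|\le Cb^p\|f\|_p,\qquad\sum|\pi|\le C,\qquad\sum\pi^2\le C(nb)^{-d}.\tag{6.8}
$$

If a box $B$ has sides of length at most $b_0$, summation by parts in each coordinate gives

$$
\Big|\sum_Bg\varepsilon\Big|\le C[g]\max_{B'\subset B}\Big|\sum_{B'}\varepsilon\Big|\le C[g](nb_0)^{d/2}\log^2n.
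$$

By (6.5), the same holds with $U$ in place of $\varepsilon$. Divide the window into $O((b/b_0)^d)$ such boxes. It follows that

$$
|\mathcal K_b(g\varepsilon)(t)|=O^*([g]\kappa_n),\qquad|\mathcal K_b(gU)(t)|=O^*([g]\kappa_n).\tag{6.9}
$$

These bounds hold simultaneously for all $b$ and all $g$, whether scalar or taking values in linear maps. Both may therefore depend on the data. It suffices to compute $[g]$ on the convex hull of the window.

*Step 5: Linearization.* By (6.6), (6.7) and Lemma 6.2(ii),

$$
V=F(M,D,\Gamma)-F(I,D',\Gamma')+M\varepsilon M^\top+n^{-1}MNM^\top+O^*\Big(\frac{\tau+\kappa_n}{nb_0}+n^{1-p}\Big).
$$

Apply $\Lambda'$. By Lemma 2.1(ii), the difference of the two values of $F$ becomes $\zeta+O(\tau^2)$. Moreover $\Lambda'(MNM^\top)=O(\tau)$, because $\Lambda N=0$. Thus

$$
U=\zeta+\Lambda'(M\varepsilon M^\top)+O(\tau^2)+O^*\Big(\frac{\tau+\kappa_n}{nb_0}+n^{1-p}\Big).\tag{6.10}
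$$

Now apply $\mathcal K_{b_0}$. By (6.9), the contributions of $U$ and $\Lambda'(M\varepsilon M^\top)$ are $O^*(\kappa_n)$. By (6.8), $|\mathcal K_{b_0}\zeta-\zeta|\le Cnb_0^p=C\kappa_n$. The term $O(\tau^2)$ has no logarithmic factor, and $nb_0$ is a positive power of $n$. Taking the supremum over $t$ therefore gives $\tau\le o(1)\tau+O^*(\kappa_n)$, which proves the theorem. $\square$

### 6.5. Proofs of Theorem 4.1 and Corollary 4.2

We continue to work on $\mathcal G_n$. Theorem 3.2 and (6.7) show that $[M-I]$ and $[\Lambda'-\Lambda]$ are $O^*(\kappa_n)$. In view of (6.4), the expansion (6.10) becomes

$$
U=\zeta+\Lambda\varepsilon+g\varepsilon+O^*(\rho_n),\qquad[g]=O^*(\kappa_n).\tag{6.11}
$$

By (6.9), smoothing $g\varepsilon$ at any bandwidth in $[b_0,1/2]$ gives $O^*(\kappa_n^2)$, which is $O^*(\rho_n)$. For a nonrandom bandwidth and a nonrandom function $\varphi$ bounded on the window, Lemma 6.2(iii) and (6.8) give

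$$
\mathcal K_b(\varphi\Lambda\varepsilon)(t)=O_p((nb)^{-d/2}).\tag{6.12}
$$

This also holds for the maximum over the $2^m$ sign choices, so the random choice in Step 3 causes no difficulty.

*The exponents.* The function $G_{jj}=n^{h_j-h_j'}M_{jj}$ tends to one uniformly, and

$$
\log M_{jj}=\log G_{jj}-(h_j-h_j')\log n.
$$

Consequently $\|\log G_{jj}\|_p\le C$ and $\|\log M_{jj}\|_p\le C\log n$. Also $M_{jj}-1=\log M_{jj}+O^*(\kappa_n^2)$.

Up to $O^*(\rho_n)$, the term $\zeta$ in (6.11) thus contributes $\log G_{jj}/\log n$ to the argument of the first smoother in (4.1), and $\log M_{jj}$ to that of the second. By (6.8) and (6.12),

$$
\widehat h_j(t)-h_j(t)=O_p\Big(\frac{b_1^p}{\log n}+(nb_1)^{-d/2}+b_2^p+\frac{(nb_2)^{-d/2}}{\log n}\Big)+O^*(\rho_n).
$$

The first two terms equal $r_n$. The next two equal $(n^d\log^2n)^{-p/(2p+d)}$, which is smaller because $2p>d$. The remainder is smaller by a power of $n$. This proves Theorem 4.1(i).

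*The eigenvectors.* Fix $t$ and $i\ne j$, and suppose that the first case of (4.2) applies. Then $b=b_{ij}$ lies between $b_0$ and $n^{-\gamma/(4p+2d)}$. Write

$$
n^{-\delta'_{ij}(s)}=n^{-\delta_{ij}(t)}\varphi_1(s)\varphi_2(s),\qquad
\varphi_1(s)=n^{\delta_{ij}(t)-\delta_{ij}(s)},\qquad\varphi_2=n^{\delta_{ij}-\delta'_{ij}}.
$$

The function $\varphi_1$ is nonrandom, and $[\varphi_1]\le C$ on the window because $b\log n\to0$. Theorem 3.2 and (6.7) give $[\varphi_2-1]=O^*(\kappa_n)$. The bound for $U$ in (6.9) now yields

$$
n^{\delta_{ij}(t)}\widehat G_{ij}(t)=O^*(\kappa_n).\tag{6.13}
$$

This holds trivially in the second case of (4.2) as well.

On the window, Theorem 3.2 also gives

$$
n^{-\delta'_{ij}}M_{ij}-G_{ij}=n^{-\delta'_{ij}}M_{ij}(1-n^{h_j-h_j'})=n^{-\delta_{ij}(t)}O^*(\kappa_n^2).
$$

Substitute (6.11) into (4.2). Use (6.8) for $G_{ij}$, whose Hölder norm is bounded, and use (6.9) to replace $\varphi_2$ by one in the noise term. We obtain

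$$
\widehat G_{ij}(t)-G_{ij}(t)=O(b^p)+n^{-\delta_{ij}(t)}\Big\{\mathcal K_b\big(\varphi_1(\Lambda\varepsilon)^M_{ij}\big)(t)+O^*(\rho_n)\Big\}.\tag{6.14}
$$

Assume now that $d+2\delta_{ij}(t)\ge\gamma$, and put $b_*=n^{-(d+2\delta_{ij}(t))/(2p+d)}$. By Theorem 3.2, the first case of (4.2) applies and $b\in[b_*/4,2b_*]$. Thus $b$ takes one of at most four nonrandom values, and (6.12) applies to each. Furthermore,

$$
b_*^p=n^{-\delta_{ij}(t)}(nb_*)^{-d/2}=r_{n,ij}(t),\qquad
\rho_n(nb_*)^{d/2}=n^{-\frac{d(1+\delta_{ij}(t))}{2p+d}}\le n^{-\frac{2d\gamma}{2p+d}}.\tag{6.15}
$$

Hence (6.14) gives $\widehat G_{ij}(t)-G_{ij}(t)=O_p(r_{n,ij}(t))$.

It remains to express the error in the true frame. All matrices below are evaluated at $t$. Put $Q=P^{-1}\widehat P=G^{-1}\widehat G$, and write $A^\sharp=n^DAn^{-D}$. By Theorem 3.2 and (6.13), both $G^\sharp=n^{D-D'}M$ and $\widehat G^\sharp$ equal $I+O^*(\kappa_n)$. Therefore

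$$
Q^\sharp=I+\widehat G^\sharp-G^\sharp+O^*(\kappa_n^2)=I+O^*(\kappa_n).\tag{6.16}
$$

In particular, $Q$ is invertible and $Q_{jj}\to1$. Together with (6.4) and (6.15), the first equality gives $Q_{ij}=O_p(r_{n,ij})$. The columns of $P$ have lengths bounded above and below, so $\ell_{ij}(\widehat u_j;t)\le C|Q_{ij}/Q_{jj}|$. This proves Theorem 4.1(ii).

*The corollary.* Partition $Q$ after the $k$th row and column, and let $Q_{[11]}$ and $Q_{[21]}$ be its upper and lower left blocks. The space $P^{-1}\widehat{\mathcal R}_k$ is the graph of $Q_{[21]}Q_{[11]}^{-1}$ over the first $k$ coordinates. By (6.16), the entry of this matrix with indices $j\le k<i$ is

$$
Q_{ij}+n^{-\delta_{ij}}O^*(\kappa_n^2)=O_p(r_{n,ij}).
$$

The largest of these rates is $r_{n,k+1,k}$, which proves the first bound.

For the second bound, the assumption makes Theorem 4.1(ii) applicable to all pairs, and the largest rate is $r_{n,1m}\ge r_n$. Dividing each column of $Q$ by its diagonal entry leaves $\widehat H$ unchanged and turns $Q$ into $I+O_p(r_{n,1m})$. Since $\widehat H=PQ\operatorname{diag}(\widehat h_j)Q^{-1}P^{-1}$, the bound follows.

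For optimality, use the two fields from the proof of Theorem 3.1(ii). With $(i,j)=(k+1,k)$, their spaces $\mathcal R_k(t_0)$ differ by the angle $\arctan\alpha$. With $(i,j)=(1,m)$, their Hurst matrices at $t_0$ differ by $\alpha(h_m-h_1)E_{1m}$. In both cases $\alpha=c_0r_{n,ij}$, and the same two-point argument completes the proof. $\square$
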